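# Smoothness in Place of Exogeneity: Interaction Coefficients in Discrete Choice Models for Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the exogeneity conditions in the bundle choice model of Ouyang and Yang (2023) can be weakened. In that model, a linear index determines the sign of the interaction between goods. For the coefficients of this index, independence, stationarity, exclusion restrictions and large support can all be dropped. We require instead that the index and the remaining utilities have a smooth joint density satisfying a rank condition at zero. Utility maximization then produces a jump in a derivative of some order $\nu$ of the observed choice frequencies. For two goods and a link function with positive slope at zero, $\nu=2$ in a cross section and $\nu=5$ in a panel with fixed effects. If the density has $s$ derivatives, the coefficients are identified throughout the model (up to sign in the panel) exactly when $s\ge\nu$. For $s>\nu$ the minimax rate is $N^{-(s-\nu+1)/(2s+1)}$ for any fixed number of covariates, and a kernel estimator attains it. Two periods need not identify the overall sign, whereas three do under somewhat stronger conditions. We also determine $\nu$ for interactions among any number of goods.

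*JEL classification*: C14, C23, C35.

*Keywords*: Bundle choice; Complementarity; Endogeneity; Minimax lower bound; Panel data.

## 1 Introduction

Two goods may be bought together because they are complements, or because people who like one also like the other. Separating these explanations is the central identification problem in bundle demand (Gentzkow, 2007). The usual solution finds variation that moves the utility of one good while holding the distribution of tastes fixed.

The literature obtains such variation in several ways. Fox and Lazzati (2017) and Ouyang, Yang, and Zhang (2020) use excluded regressors with large support. Allen and Rehbeck (2022) use exogenous shifters to bound the share of consumers who regard the goods as complements. Dunker, Hoderlein, and Kaido (2022) and Sun (2024) use instruments. Wang (2023) uses panel data with stationary shocks, in the manner of Manski (1987).

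Ouyang and Yang (2023), henceforth OY, write the interaction as $\eta F_b(W'\gamma)$, where $\eta\ge0$ is unobserved and $F_b$ is unknown, increasing, and zero at zero. They identify and estimate $\gamma$ using an excluded continuous regressor in every index. Their unobservables are independent of the covariates in the cross section and stationary in the panel.

We show that $\gamma$ can be recovered without any of these sources of variation. Take two goods with stand-alone utilities $U_1,U_2$ and interaction $\Gamma$. If $\Gamma\le0$, the agent buys nothing exactly when $(U_1,U_2)$ lies in the negative quadrant. If $\Gamma>0$, a triangle of area $\Gamma^2/2$ is removed from that quadrant. The probability of buying nothing therefore has a jump in its second derivative on the frontier $\{W'\gamma=0\}$, and the direction of the jump shows on which side the goods are complements. Tastes that vary smoothly with the covariates can neither create nor remove this jump.

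A smoothly distributed fixed effect in the index hides the jump within each period. A trace of it survives in the joint distribution of two periods, as a jump in the fifth derivative on $\{(W_2-W_1)'\gamma=0\}$. No stationarity is needed for this.

Our results assume that the index and the remaining utilities have a joint density with $s$ derivatives and exponential tails, that this density satisfies a rank condition at zero, and some boundedness conditions. When $F_b$ is smooth with positive slope at zero, they give the following.

| Interaction | Data | Smallest $s$ that ensures identification | Minimax rate for larger $s$ |
|---|---|---|---|
| Two goods | Cross section | 2 | $N^{-(s-1)/(2s+1)}$ |
| Two goods | Panel ($\gamma$ up to sign) | 5 | $N^{-(s-4)/(2s+1)}$ |
| Three goods | Cross section | 6 | $N^{-(s-5)/(2s+1)}$ |
| Three goods | Panel ($\gamma$ up to sign) | 13 | $N^{-(s-12)/(2s+1)}$ |

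Every entry is sharp. Below the threshold we construct data that are consistent with every parameter value. At the threshold no estimator is uniformly consistent. Above it we prove matching upper and lower bounds.

Giving up exogeneity thus costs the root-$N$ rate that OY obtain in the cross section. In the panel, their estimator of $\gamma$ converges more slowly than $N^{-1/(2k_1+3)}$, where $k_1$ is the number of covariates per good. For two goods, our rate is faster for every $k_1$ once $s\ge8$, and faster than $N^{-1/3}$ once $s\ge14$. The two sets of assumptions are not nested, since we ask for more smoothness.

Several ingredients are borrowed. The shape of the two-good choice regions is familiar from Gentzkow (2007) and Fox and Lazzati (2017), and its analogue in games from Bresnahan and Reiss (1991) and Tamer (2003). Smoothness substitutes for exogeneity in regression kink designs (Card, Lee, Pei, and Weber, 2015). The closest precedent is Yu and Phillips (2018), who identify a regression threshold without instruments. In both papers the break is built into a policy rule or an outcome equation, whereas here all primitives are smooth and the break comes from the agent's optimization. For a jump of known order in a univariate function, the rate exponent and the strategy of localizing before refining are due to Goldenshluger, Tsybakov, and Zeevi (2006); see also Neumann (1997) and Cheng and Raimondo (2008). Imposing smoothness in only one regressor follows Horowitz (1992).

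To our knowledge, what is new is that bundle choice generates such jumps under arbitrary smooth endogeneity, their exact orders and signs, their survival under fixed effects, and lower bounds showing that the rest of the data cannot improve the rate.

Section 2 treats the cross section and Section 3 the panel. Section 4 allows small idiosyncratic shifts of the frontier, and Section 5 concludes. Proofs are in Appendixes A–C.

**Notation.** As in OY, $v^{(1)}$ is the first entry of a vector $v$ and $\tilde v$ collects the others. We write $x_+=\max\{x,0\}$, read vector inequalities coordinatewise, and use $\succeq$ for the positive semidefinite order. The class $\mathcal G^s(L)$ contains the $s$ times continuously differentiable functions $g$ on a Euclidean space with $|\partial^\iota g(z)|\le Le^{-\|z\|/L}$ for all $|\iota|\le s$. The *$D$-weighted density* of $V$ is the function $q$ such that $\mathbb E[Df(V)]=\int fq$ for all bounded measurable $f$. Conditional versions are defined in the same way.

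## 2 Cross-Sectional Model

There are $J\ge2$ goods. A bundle $A\subseteq\{1,\dots,J\}$ has utility
$$U_A=\sum_{\emptyset\ne A'\subseteq A}\Gamma_{A'},\qquad U_\emptyset=0,$$
and the agent's choice $Y$ maximizes $U_A$. Fix a bundle $B$ with $|B|\ge2$. We model only its interaction term:
$$\Gamma_B=\eta F_b(V),\qquad V=W'\gamma,\qquad \eta\ge0. \tag{2.1}$$
The econometrician observes $Y$, $W=(W^{(1)},\tilde W)\in\mathbb R^{1+k}$ with $k\ge1$, and possibly other covariates $X$. The main model of OY has $J=2$, $B=\{1,2\}$ and $\Gamma_{\{j\}}=F_j(X_j'\beta,\epsilon_j)$.

Let $u=(U_A)_{A\ne\emptyset,B}$. By Möbius inversion,
$$U_B=\sigma'u+\Gamma_B,\qquad \sigma_A=(-1)^{|B\setminus A|+1}\,1[A\subset B]. \tag{2.2}$$
The vector $\sigma$ has $n\equiv2^{|B|}-2$ nonzero entries.

### 2.1 Identification

Fix an integer $s\ge0$, an odd integer $\kappa\ge1$, and positive constants $L$ and $C_r$.

**C1** The observations $(Y_i,X_i,W_i)$, $i=1,\dots,N$, are i.i.d., with $\|\tilde W\|\le L$, $0\le\eta\le L$, and $\gamma\in\mathcal R\equiv\{r:|r^{(1)}|=1,\ \|\tilde r\|\le C_r\}$.

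**C2** $F_b(v)=v^\kappa\phi(v)$ for an unknown $\phi>0$ with $\phi(0)\ge1/L$. The derivatives of $\phi$ of orders $0,\dots,s$ are continuous and bounded by $L$.

**C3** Given $(\tilde W,\eta)$, the vector $(V,u)$ has a density in $\mathcal G^s(L)$.

Evaluate this density at $V=0$ and $U_A=0$ for all $A\subsetneq B$, and integrate it over the negative values of the remaining utilities, if there are any. Call the result $g^\circ$, and put $\omega=\eta^ng^\circ$. With two goods, $g^\circ$ is simply the conditional density of $(V,U_1,U_2)$ at the origin.

**C4** $\mathbb E[\omega\tilde W\tilde W']\succeq I/L$.

Assumption C2 covers both examples given by OY, $F_b(v)=v$ and $F_b(v)=v^3$. Assumption C3 replaces exogeneity. Every component of $W$ may enter every utility, and the means, variances and correlations of tastes may all depend on $W$. Smoothness is required only in $W^{(1)}$ and $u$, so $\tilde W$ may be discrete and may contain an intercept. Assumption C4 requires that some agents lie near the frontier and are nearly indifferent among the subsets of $B$. It fails if the goods are complements for everyone.

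A *structure* consists of $\gamma$, $F_b$ and the law of $(X,W,u,\eta)$. Let $\mathcal C$ be the class of structures satisfying C1–C4, and define
$$\mu=\kappa\,(2^{|B|}-2).$$
This number is even. Below, "$L$ is large" means that $L$ exceeds a constant depending only on $(J,k,\kappa,s,C_r)$ and, in the panel, on the number of periods.

**Theorem 2.1.** *(i) If $s\ge\mu$, then $\gamma$, including the sign $\gamma^{(1)}$, is identified in $\mathcal C$. (ii) If $s<\mu$ and $L$ is large, then $\mathcal C$ contains a structure at which the identified set for $\gamma$ is all of $\mathcal R$.*

Part (i) rests on the following representation. Put $D=(-1)^{|B|}1[Y=\emptyset]$. Given $\tilde W$, the $D$-weighted density of $V$ is
$$q(v)=q_0(v)-v_+^{\nu}\,q_1(v) \tag{2.3}$$
with $\nu=\mu$. Here $q_0$ and $q_1$ have $s$ continuous derivatives, and $q_1(0)$ is a positive multiple of $\mathbb E[\omega|\tilde W]$.

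**Remark 2.1.** The multiplicative form (2.1) matters. An additive shock to $\Gamma_B$ with a smooth density, as in logit or probit specifications with one shock per bundle, would smooth out the jump. Section 4 quantifies the effect of small noise in the index.

### 2.2 A Two-Step Kernel Estimator

We describe the estimator for general $\nu\ge2$ and $s>\nu$, both taken as known. Let $\Psi(x)=\exp\{-x^2/(1-x^2)\}1[|x|<1]$ and $K_1=(-1)^\nu\,\mathrm d^{\nu+1}\Psi/\mathrm dx^{\nu+1}$. Let $G$ be an infinitely differentiable function supported in $[-1,1]$ with
$$\int_{-1}^0x^jG(x)\,dx=-\int_0^1x^jG(x)\,dx=(\nu-1)!\,1[j=\nu-1],\qquad j=0,\dots,s-1. \tag{2.4}$$
On each half of the interval, a bump function times a polynomial of degree $s-1$ solves these equations. Put $K_2(x)=\int_{-1}^xG$. For a bandwidth $h=h_N$, define
$$\mathcal L_N(r;K)=\frac1{Nh^{\nu+1}}\sum_{i=1}^ND_i\,K(W_i'r/h).$$
The first step locates the jump, and the second removes the bias:
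$$\bar\gamma\in\arg\max_{r\in\mathcal R}\mathcal L_N(r;K_1),\qquad
\hat\gamma\in\arg\max_{r^{(1)}=\bar\gamma^{(1)},\ \|r-\bar\gamma\|\le h^{5/4}}\mathcal L_N(r;K_2). \tag{2.5}$$
No covariates are matched, and $X$ is not used.

**C5** $h\to0$ and $Nh^{2\nu+2}/\log N\to\infty$.

Define $\Sigma=\nu!\,\mathbb E[q_1(0)\tilde W\tilde W']$ and $\Omega=\mathbb E[|q(0)|\tilde W\tilde W']\int G^2$.

**Theorem 2.2.** *Let $\nu=\mu$ and $s>\nu$, and suppose C1–C5 hold.*

*(i) Uniformly over $\mathcal C$,*
$$\|\hat\gamma-\gamma\|=O_p\big(h^{s-\nu+1}+(Nh^{2\nu-1})^{-1/2}\big).$$
*The choice $h=N^{-1/(2s+1)}$ gives the rate $N^{-(s-\nu+1)/(2s+1)}$.*

*(ii) If also $Nh^{2s+1}\to0$, then the last $k$ entries of $\sqrt{Nh^{2\nu-1}}(\hat\gamma-\gamma)$ converge in distribution to $N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.*

### 2.3 Lower Bound

The next result applies to all estimators, including those that use $X$ and the full choice $Y$.

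**Theorem 2.3.** *Let $\nu=\mu$ and let $L$ be large. If $s>\nu$, there is $c>0$ such that, for every $N$,*
$$\inf_{\hat\gamma}\ \sup_{\mathcal C}\ P\Big(\|\hat\gamma-\gamma\|\ge cN^{-(s-\nu+1)/(2s+1)}\Big)\ge\frac14 .$$
*If $s=\nu$, the same bound holds for the event $\|\hat\gamma-\gamma\|\ge c$, so no estimator is uniformly consistent.*

**Remark 2.2.** The proof compares two structures. One of them has additive utilities and unobservables independent of the covariates. The bound is therefore the cost of not assuming exogeneity, even when it happens to hold. For $J\ge3$, the class $\mathcal C$ imposes no index form on the other interactions, and we claim no lower bound for submodels that do.

### 2.4 Stand-Alone Coefficients

If tastes may depend freely on the covariates, the stand-alone coefficients cannot be recovered. With independence restored, Theorem 2.1 identifies them without any exclusion restriction. Let $J=2$ and suppose that all regressors are common:
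$$U_j=F_j(Z'\rho_j,\epsilon_j),\quad j=1,2,\qquad W=(Z,1),\qquad\gamma=(\rho_b,c_b).$$
Define $H_j(v)=P(F_j(v,\epsilon_j)>0)$ and $H(v_1,v_2)=P(F_1(v_1,\epsilon_1)<0,\ F_2(v_2,\epsilon_2)<0)$.

**C6** (i) $(\epsilon_1,\epsilon_2,\eta)\perp Z$. (ii) $\rho_1,\rho_2,\rho_b$ are linearly independent. (iii) $Z$ has a positive density on some open ball centered on the frontier. (iv) $F_j$ is continuous, $P(F_j(v,\epsilon_j)=0)=0$ for all $v$, and $H_j$ is strictly increasing. (v) $H$ is continuously differentiable, and its derivative in any fixed nonzero direction does not vanish identically on any nonempty open set.

Conditions (iv) and (v) hold, for example, with additive and nondegenerate jointly normal errors. The ball in (iii) may be arbitrarily small.

**Theorem 2.4.** *Among the structures satisfying C1–C4 and C6 with $s\ge\mu$, the vector $\gamma$ is identified, and each of $\rho_1$ and $\rho_2$ is identified up to a positive scale factor.*

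For comparison, OY identify the coefficients on common regressors using three excluded regressors with full support.

## 3 Panel Data Model

Each agent now chooses in periods $t=1,\dots,T$, where $T\ge2$ is fixed. Following OY, the interaction contains a fixed effect:
$$\Gamma_{Bt}=\eta_tF_b(V_t),\qquad V_t=W_t'\gamma+\alpha_b .$$
Fixed effects and time effects in the other utilities are absorbed into $u_t$. A superscript $T$ denotes the whole history, and $W_{21}=W_2-W_1$.

### 3.1 Identification

**P1** The histories $(Y_i^T,X_i^T,W_i^T)$ are i.i.d., with $\|\tilde W_t\|\le L$, $0\le\eta_t\le L$ and $\gamma\in\mathcal R$.

**P2** Assumption C2 holds.

**P3** Given $(\tilde W^T,\eta^T)$, the vector $(V^T,u^T)$ has a density in $\mathcal G^s(L)$.

For $\ell\le T$, form $g^\circ_\ell$ from the conditional density of $(V_t,u_t)_{t\le\ell}$ by treating each period as in the definition of $g^\circ$. Put $\omega_\ell=(\eta_1\cdots\eta_\ell)^ng^\circ_\ell$.

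**P4** $\mathbb E[\omega_2\tilde W_{21}\tilde W_{21}']\succeq I/L$.

Let $\mathcal P$ be the class of structures satisfying P1–P4. The shocks may be serially correlated, may depend on past, current and future covariates, and may have a different distribution in every period. Write $\gamma^\circ=\gamma/\gamma^{(1)}$, which equals $\gamma$ up to sign.

**Theorem 3.1.**

*(i) If $s\ge2\mu+1$, then $\gamma^\circ$ is identified in $\mathcal P$.*

*(ii) If $s<2\mu+1$ and $L$ is large, then $\mathcal P$ contains a structure at which the identified set for $\gamma$ is all of $\mathcal R$. This holds for every $T$.*

*(iii) If $T=2$, then for every $s$ and large $L$, $\mathcal P$ contains two observationally equivalent structures with opposite coefficient vectors.*

*(iv) If $T\ge3$ and $s\ge3\mu+3$, then $\gamma$ is identified at every structure in $\mathcal P$ with $\mathbb E[\omega_3]>0$.*

Each period contributes a nonsmooth factor proportional to $\mathrm{sgn}(V_t)V_t^\mu$. Integrating the product of two such factors over the fixed effect gives a term proportional to $|V_2-V_1|^{2\mu+1}$, which explains (i). Reversing the index changes the sign of each factor. A product of two factors cannot detect this, while a product of three can.

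### 3.2 Estimation and Lower Bound

Apply (2.5) with $\nu=2\mu+1$, with $D=1[Y_1=Y_2=\emptyset]$, and with $W_{21}$ in place of $W$. Restrict the first step to $r^{(1)}=1$. Appendix B shows that the $D$-weighted density of $W_{21}'\gamma^\circ$ given $\tilde W^T$ has the form (2.3). This defines $\Sigma$ and $\Omega$.

**Theorem 3.2.** *With these definitions, Theorems 2.2 and 2.3 hold for the estimation of $\gamma^\circ$, with $\nu=2\mu+1$, with P1–P4 in place of C1–C4, and with $\mathcal P$ in place of $\mathcal C$. In particular, for $s>2\mu+1$ and large $L$, the minimax rate is $N^{-(s-2\mu)/(2s+1)}$ for every fixed $T\ge2$.*

## 4 Noise in the Frontier

Suppose that an unobserved shock $\zeta_t$ with $|\zeta_t|\le\tau_N$ is added to the index $V_t$ in either model. Impose the assumptions above on this new index, with $\zeta^T$ added to the conditioning variables in C3 or P3. The shock may be correlated with the covariates.

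**Theorem 4.1.** *Let $\nu=\mu$ in the cross section and $\nu=2\mu+1$ in the panel. Suppose that $s>\nu$, $L$ is large, and $\tau_N\to0$. The minimax rate for $\gamma$ (for $\gamma^\circ$ in the panel), in the sense of Theorems 2.2(i) and 2.3, is*
$$\tau_N+N^{-(s-\nu+1)/(2s+1)}.$$
*The estimator (2.5) attains it with $h=\max\{N^{-1/(2s+1)},\ \tau_N^{1/(s-\nu+1)}\}$.*

A small departure from a common frontier therefore adds an error only of its own order.

## 5 Conclusions

When an index determines the sign of an interaction, and that sign changes within the population, smoothness can replace exogeneity in identifying the index. We have found how many derivatives this takes and the best rate of estimation, both in cross sections and in panels with fixed effects. The rates do not deteriorate with the number of covariates, but the required smoothness grows exponentially with the number of interacting goods.

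The results concern the index and do not recover the magnitude of the interaction. They are also asymptotic, and jumps in high-order derivatives may need large samples to detect. Finite-sample performance, adaptation to unknown $s$ and $\kappa$, and the least smoothness needed in Theorem 3.1(iv) remain open.

# Appendix

We treat the cross section as the case $T=1$, $\alpha_b=0$, with $\omega_1=\omega$. The letter $C$ denotes constants depending only on $(J,k,T,\kappa,s,L,C_r)$ and the kernels, and $\mathcal G^s$ stands for $\mathcal G^s(C)$. Membership in $\mathcal G^s$ is preserved by finite sums, mixtures, fixed invertible linear changes of variables, and integration of some coordinates over a fixed set. It is also preserved by multiplication by a $C^s$ function whose derivatives up to order $s$ grow at most polynomially. Let $\mathcal F$ be the $\sigma$-field generated by $\tilde W^T$, together with $\zeta^T$ in the setting of Section 4.

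## A Proofs for the Cross-Sectional Model

We first state four lemmas, which serve both models and are proved in Appendix C.

**Lemma A.1.** *Let $\sigma\in\{-1,0,1\}^p$ have its $n\ge1$ nonzero entries first, and let $n_-$ of them be negative. Let $\Delta=\{a\in\mathbb R^n:a>0,\ \sum_l a_l<1\}$. For $g(z,y)\in\mathcal G^s$ and $\Gamma\in\mathbb R$,*
$$\int g(z,y)\,1[y<0,\ \sigma'y+\Gamma<0]\,dy=I_0(z,\Gamma)-(-1)^{n_-}\,\Gamma_+^n\,I_1(z,\Gamma),$$
*where, with $y_0\in\mathbb R^{p-n}$,*
$$I_1(z,\Gamma)=\int_{y_0<0}\int_\Delta g(z,-\Gamma\sigma_1a_1,\dots,-\Gamma\sigma_na_n,y_0)\,da\,dy_0 .$$
*The derivatives of $I_0$ and $I_1$ in $(z,\Gamma)$ up to order $s$ are continuous and bounded by $Ce^{-\|z\|/C}$.*

**Lemma A.2.** *Let $D_t=(-1)^{|B|}1[Y_t=\emptyset]$ and $\ell\le T$. Under C1–C3 or P1–P3, the $D_1\cdots D_\ell$-weighted density of $(V_1,\dots,V_\ell)$ given $\mathcal F$ is*
$$p_\ell(v)=\sum_{R\subseteq\{1,\dots,\ell\}}(-1)^{|R|}\,b_R(v)\prod_{t\in R}(v_t)_+^\mu, \tag{A.1}$$
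*where each $b_R\in\mathcal G^s$ and $b_{\{1,\dots,\ell\}}(0)=(\phi(0)^n/n!)^\ell\,\mathbb E[\omega_\ell|\mathcal F]$.*

**Lemma A.3.** *Let $s>\nu\ge2$ and let C5 hold. Let $(D_i,W_i)$ be i.i.d., where $D$ takes values either in $\{0,1\}$ or in $\{0,-1\}$. Let $V=W'\gamma+\zeta$, where $\gamma\in\mathcal R$, $(\tilde W,\zeta)$ is $\mathcal F$-measurable, $\|\tilde W\|\le C$, and $|\zeta|\le\tau\le Ch^2$.*

*Suppose that, given $\mathcal F$, $V$ has a density bounded by $C$ and a $D$-weighted density of the form (2.3), with $q_0,q_1\in\mathcal G^s$, $q_1(0)\ge0$ and $\Sigma\succeq I/C$. If $\nu$ is odd, suppose that $\gamma^{(1)}=1$ and that the first step imposes this. Then, uniformly over such distributions,*
$$\|\hat\gamma-\gamma\|=O_p\big(h^{s-\nu+1}+(Nh^{2\nu-1})^{-1/2}+\tau\big).$$
*For a fixed distribution with $\tau=0$, the conclusion of Theorem 2.2(ii) holds when $Nh^{2s+1}\to0$.*

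**Lemma A.4.** *Consider $\mathcal C$ with $\nu=\mu$, or $\mathcal P$ with $\nu=2\mu+1$, and let $L$ be large. The class contains a structure $\mathcal S^*$ with coefficient $\gamma^*=(1,0,\dots,0)$, $\|\tilde W_t\|\le1$ and $u_t=X_t+\epsilon_t$. In it, $(\epsilon^T,\eta^T)$ is independent of $(X^T,W^T,\alpha_b)$, and the law of $(\epsilon_t,\eta_t)$ does not depend on $t$. Let $\chi^2$ denote the chi-squared divergence of the law of one agent's data from its law under $\mathcal S^*$. The class also contains structures with:*

*(i) any coefficient $r\in\mathcal R$ and $\chi^2=0$, if $s<\nu$;*

*(ii) any coefficient $r\in\mathcal R$ and arbitrarily small $\chi^2$, if $s=\nu$;*

*(iii) coefficient $(1,h^{s-\nu+1},0,\dots,0)$ and $\chi^2\le Ch^{2s+1}$, for every small $h>0$, if $s>\nu$;*

*(iv) coefficient $-\gamma^*$ and $\chi^2=0$, in the panel with $T=2$.*

### A.1 Proof of Theorem 2.1

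Lemma A.2 with $\ell=1$ gives (2.3) with $\nu=\mu$ and $q_1(0)=\phi(0)^n\mathbb E[\omega|\mathcal F]/n!$. By C2 and C4, $\Sigma\succeq I/C$.

Given $\mathcal F$, the $D$-weighted density of $W^{(1)}$ is $w\mapsto q(\gamma^{(1)}w+\tilde W'\tilde\gamma)$. This function is continuous, so the law of the data determines it almost surely. If $s\ge\nu$, its $\nu$-th derivative is continuous except possibly at $w=-\tilde W'\tilde\gamma/\gamma^{(1)}$. There the right limit minus the left limit equals
$$-(\gamma^{(1)})^{\nu+1}\,\nu!\,q_1(0). \tag{A.2}$$

Let $r$ be the coefficient of an observationally equivalent structure. On the event $q_1(0)>0$, the two structures must place the jump at the same point. Hence $\tilde W'(\tilde\gamma/\gamma^{(1)}-\tilde r/r^{(1)})=0$ on that event. Since $\Sigma$ is nonsingular, $\gamma/\gamma^{(1)}=r/r^{(1)}$. Since $\nu$ is even, (A.2) has the sign of $-\gamma^{(1)}$, and so $\gamma^{(1)}=r^{(1)}$. This proves (i). Part (ii) is Lemma A.4(i). ∎

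### A.2 Proofs of Theorems 2.2 and 2.3

The first paragraph of Section A.1, together with C1 and C3, verifies the conditions of Lemma A.3 with $\tau=0$. This proves Theorem 2.2.

For Theorem 2.3 we use Le Cam's two-point method. The Kullback–Leibler divergence is at most $\chi^2$ and is additive over observations. If $N\chi^2\le1/2$, Pinsker's inequality therefore bounds the total variation distance between the two sample laws by $1/2$.

If the two coefficients are at distance $\delta$, no estimate is at distance less than $\delta/2$ from both. The two probabilities of an error of at least $\delta/2$ thus sum to at least $1/2$, and one of them is at least $1/4$. For $s>\nu$, use Lemma A.4(iii) with $h=c_1N^{-1/(2s+1)}$ and $c_1$ small. For $s=\nu$, use Lemma A.4(ii) with $r=(1,C_r,0,\dots,0)$. ∎

### A.3 Proof of Theorem 2.4

Mark the elements of an observationally equivalent structure with a bar. By Theorem 2.1 it has the same $\gamma$. The two structures have the same choice probabilities at almost every point of the ball in C6(iii).

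Good $j$ is bought if $U_j>|\Gamma_B|$ and is not bought if $U_j<-|\Gamma_B|$. By C6(i), C6(iv) and dominated convergence, the probability of buying it tends to $H_j(z_0'\rho_j)$ as $z$ tends to a frontier point $z_0$. Thus $H_j(z'\rho_j)=\bar H_j(z'\bar\rho_j)$ on a relatively open part of the frontier.

By strict monotonicity, $e'\rho_j$ and $e'\bar\rho_j$ have the same sign for every $e$ orthogonal to $\rho_b$. After a positive rescaling, it follows that $\bar\rho_j=\rho_j+\lambda_j\rho_b$ for some scalar $\lambda_j$.

When $V\le0$, the agent buys nothing exactly when $U_1<0$ and $U_2<0$. By C6(ii), the quantities $v_1=z'\rho_1$, $v_2=z'\rho_2$ and $v=z'\rho_b+c_b$ vary freely near the center of the ball. Absorbing constants into $\bar H$ and using continuity, we get
$$H(v_1,v_2)=\bar H(v_1+\lambda_1v,\ v_2+\lambda_2v)$$
for $(v_1,v_2)$ in an open set and all $v\le0$ near zero. Setting $v=0$ shows that $H=\bar H$ on that set. Differentiating in $v$ from the left then gives $\lambda_1\partial_1H+\lambda_2\partial_2H=0$ there. By C6(v), $\lambda_1=\lambda_2=0$. ∎

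## B Proofs for the Panel Data Model

### B.1 Proof of Theorem 3.1

*Part (i).* Note that $D_1D_2=1[Y_1=Y_2=\emptyset]=D$. Given $\mathcal F$, the $D$-weighted density of $V_2-V_1=W_{21}'\gamma$ is $q(z)=\int p_2(v,v+z)\,dv$.

In (A.1), the terms $R=\emptyset$ and $R=\{1\}$ contribute functions in $\mathcal G^s$. So does $R=\{2\}$, after taking $v+z$ as the variable of integration. For $R=\{1,2\}$, write $v_+^\mu=v^\mu-v^\mu1[v<0]$. The first part is handled like $R=\{2\}$. The second part contributes
$$-\int_{-z<v<0}v^\mu(v+z)^\mu\,b_{\{1,2\}}(v,v+z)\,dv=-z_+^{2\mu+1}q_1(z),$$
where
$$q_1(z)=\int_0^1a^\mu(1-a)^\mu\,b_{\{1,2\}}(-az,(1-a)z)\,da .$$
Here we substituted $v=-az$ and used that $\mu$ is even. Since $\|(-az,(1-a)z)\|\ge|z|/2$, we have $q_1\in\mathcal G^s$. Thus (2.3) holds with $\nu=2\mu+1$. Lemma A.2, P2 and P4 give $q_1(0)\ge0$ and $\Sigma\succeq I/C$.

The argument of Section A.1, applied to $W_{21}$, now identifies $\gamma^\circ$.

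*Parts (ii) and (iii)* are Lemma A.4(i) and (iv).

*Part (iv).* By part (i), it remains to exclude $-\gamma$. Let $\mathcal D=(\partial_1\partial_2\partial_3)^{\mu+1}$ and $\Phi_h(v)=\Psi((v_2-v_1)/h)\,\Psi((v_3-v_1)/h)$. The quantity
$$Q_h(r)=\mathbb E\big[D_1D_2D_3\,(\mathcal D\Phi_h)(W_1'r,W_2'r,W_3'r)\big]$$
is determined by the law of the data. Since $\Phi_h$ is even and $\mathcal D$ has odd order, $Q_h(-r)=-Q_h(r)$.

Average (A.1) over $\mathcal F$, keeping the same notation. The function $\mathcal D\Phi_h$ is unchanged when $\alpha_b$ is added to all three arguments. Hence
$$Q_h(\gamma)=\int p_3\,\mathcal D\Phi_h=-\langle\mathcal Dp_3,\Phi_h\rangle,$$
where $\mathcal Dp_3$ is a distributional derivative. Exponential decay justifies the integration by parts.

The $(\mu+1)$-th derivative of $v_+^\mu$ is $\mu!$ times a point mass at zero. By Leibniz's rule and $s\ge3\mu+3$, $\mathcal Dp_3$ is a finite sum of finite signed measures. Each is a point mass at zero in some coordinates and has a density in the others. Only the term that is a point mass in all three coordinates charges the line $v_1=v_2=v_3$, and its mass is $-(\mu!)^3b_{\{1,2,3\}}(0)$.

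As $h\to0$, $\Phi_h$ converges boundedly to the indicator of this line. Therefore
$$\lim_{h\to0}Q_h(\gamma)=(\mu!\,\phi(0)^n/n!)^3\,\mathbb E[\omega_3].$$
This limit is nonnegative at the coefficient of every structure in $\mathcal P$. At the given structure it is positive, so $\lim_{h\to0}Q_h(-\gamma)<0$. Thus no observationally equivalent structure has coefficient $-\gamma$. ∎

### B.2 Proofs of Theorems 3.2 and 4.1

For odd $\nu$ we have $(-z)_+^\nu=z_+^\nu-z^\nu$. Hence $q(-z)$ also has the form (2.3), with the same value of $q_1(0)$. The representation in Section B.1 therefore holds for $W_{21}'\gamma^\circ$, whichever sign $\gamma^{(1)}$ has. By P3, this variable has a bounded conditional density. Lemma A.3 gives the upper bound and asymptotic normality. The lower bounds follow from Lemma A.4 exactly as in Section A.2. This proves Theorem 3.2.

In the setting of Section 4, Lemma A.2 and Section B.1 apply unchanged with the enlarged $\mathcal F$. The stated bandwidth satisfies C5 and $\tau_N\le h^2$. Lemma A.3 with $\tau=2\tau_N$ gives the upper bound.

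For the lower bound, Theorems 2.3 and 3.2 supply the second term of the rate. For the first term, let $\delta=\min\{\tau_N,C_r\}$. The structure $\mathcal S^*$ can also be described by the coefficient $(1,\delta,0,\dots,0)$ and the shocks $\zeta_t=-\delta\tilde W_t^{(1)}$. This changes neither $V_t$, nor $\mathcal F$, nor the law of the data. Under one of the two descriptions, any estimator errs by at least $\delta/2$ with probability at least $1/2$. ∎

## C Proofs of Technical Lemmas

### Proof of Lemma A.1

We ignore null sets. Put $x_l=\sigma_ly_l$ for $l\le n$. Then $1[y_l<0]$ equals $1[x_l<0]$ if $\sigma_l=1$, and equals $1-1[x_l<0]$ if $\sigma_l=-1$. Expanding the product over $l\le n$ gives $(-1)^{n_-}1[x<0]$ plus signed indicators, each of which leaves at least one coordinate of $x$ unrestricted.

Consider a term that leaves $x_l$ unrestricted, and take $x_l+\Gamma$ as a new variable. The region of integration no longer depends on $\Gamma$, which now enters only as a shift of one argument of $g$. Differentiating under the integral gives the smoothness and bounds claimed for $I_0$.

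For the remaining term, write
$$1\Big[x<0,\ \sum_lx_l+\Gamma<0\Big]=1[x<0]-1\Big[x<0,\ \sum_lx_l+\Gamma>0\Big].$$
The first part does not involve $\Gamma$ and is assigned to $I_0$. The set in the second part is empty if $\Gamma\le0$ and equals $-\Gamma\Delta$ if $\Gamma>0$. Substituting $x=-\Gamma a$ gives $\Gamma_+^nI_1$. Since $\Delta$ is bounded, differentiating under the integral gives the claim for $I_1$. ∎

### Proof of Lemma A.2

The vector $\sigma$ in (2.2) has $n_-=2^{|B|-1}-1-1[|B|\text{ is even}]$ negative entries, so $(-1)^{n_-}=(-1)^{|B|}$. Ties have probability zero, and $Y_t=\emptyset$ exactly when $u_t<0$ and $\sigma'u_t+\eta_tF_b(V_t)<0$.

Condition on $\mathcal F$ and $\eta^T$, and integrate out the periods after $\ell$. Apply Lemma A.1 with $y=u_\ell$ and $z=(v_1,\dots,v_\ell,u_1,\dots,u_{\ell-1})$, and substitute $\Gamma=\eta_\ell F_b(v_\ell)$. By C2, the derivatives of $F_b$ grow at most polynomially, and $\Gamma_+^n=\eta_\ell^n\phi(v_\ell)^n(v_\ell)_+^\mu$.

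Integrating $u_\ell$ against $D_\ell$ therefore yields $g_0(z)-(v_\ell)_+^\mu g_1(z)$, where $g_0,g_1\in\mathcal G^s$ and
$$g_1(z)=\eta_\ell^n\,\phi(v_\ell)^n\,I_1(z,\eta_\ell F_b(v_\ell)).$$
Repeat this step for $g_0$ and $g_1$ with $y=u_{\ell-1}$, and continue down to $u_1$. The result has the form (A.1). Since $\Delta$ has volume $1/n!$, the coefficient of the full product at $v=0$ is $(\phi(0)^n/n!)^\ell\omega_\ell$. Averaging over $\eta^T$ completes the proof. ∎

### Proof of Lemma A.3

Write $\theta=\nu!\,q_1(0)$, so that $0\le\theta\le C$ and $\Sigma=\mathbb E[\theta\tilde W\tilde W']$. All bounds below are uniform over the distributions considered.

*Sampling error.* Let $K$ be smooth with compact support and let $f$ be bounded. The variable $Df(\tilde W)K(W'r/h)$ is bounded, has second moment at most $Ch$, and is $C/h$-Lipschitz in $\tilde r$. Apply Bernstein's inequality on a grid of mesh $N^{-2}$ in $\{r:|r^{(1)}|=1,\ \|\tilde r\|\le C_r+2\}$. Uniformly over this set, the sample average deviates from its mean by $O_p(\sqrt{h\log N/N})$. After division by $h^{\nu+1}$, C5 shows that the deviation is
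$$O_p\Big(\sqrt{\log N/(Nh^{2\nu+1})}\Big)=o_p(h^{1/2}). \tag{C.1}$$

*First step.* Let $r^{(1)}=\gamma^{(1)}$ and $a=(\tilde r-\tilde\gamma)/h$. Then $W'r/h=V/h+e$ with $e=\tilde W'a-\zeta/h$. The function $q$ has $\nu-1$ continuous derivatives, its $\nu$-th derivative jumps by $-\theta$ at zero, and its next derivative is bounded elsewhere. Integrating by parts $\nu+1$ times gives
$$h^{-\nu}\int K_1(x+e)\,q(hx)\,dx=\theta\,\Psi(e)+O(h)$$
uniformly in $e$. Since $|\zeta|/h\le Ch$, (C.1) yields
$$\mathcal L_N(r;K_1)=\mathbb E[\theta\,\Psi(\tilde W'a)]+o_p(h^{1/2})$$
uniformly in $r$.

If $\nu$ is even, $K_1$ is odd. The criterion is then at most $o_p(1)$ at all $r$ with $r^{(1)}=-\gamma^{(1)}$. At $\gamma$ it equals $\mathbb E\theta+o_p(1)$, and $\mathbb E\theta\ge1/C$. Hence $\bar\gamma^{(1)}=\gamma^{(1)}$ with probability tending to one. If $\nu$ is odd, this equality is imposed.

Next, $1-\Psi(x)\ge\min\{x^2,1\}$. Since $\tilde W$ is bounded and $\Sigma\succeq I/C$,
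$$\mathbb E[\theta\{1-\Psi(\tilde W'a)\}]\ge\mathbb E[\theta\min\{(\tilde W'a)^2,1\}]\ge\min\{\|a\|^2,1\}/C .$$
Comparing the criterion at $\bar\gamma$ and at $\gamma$ gives $\|\bar\gamma-\gamma\|=o_p(h^{5/4})$.

*Second step.* Let $M(a)$ be the value of $\mathcal L_N(\cdot\,;K_2)$ at $(\gamma^{(1)},\tilde\gamma+ha)$. With probability tending to one, the feasible set of $a$ contains the ball of radius $h^{1/4}/2$ around zero and lies within the ball of radius $2h^{1/4}$.

Define $\Lambda(e)=h^{-\nu}\int G(x+e)q(hx)\,dx$. Expand $q$ to degree $s-1$ separately on each side of zero. By (2.4), only the terms of degree $\nu-1$ survive in $\Lambda(0)$. They cancel, because that derivative of $q$ is continuous. Thus $\Lambda(0)=O(h^{s-\nu})$.

For $|x|\le2$, $q(hx)$ equals a polynomial of degree at most $\nu$, minus $\theta h^\nu x_+^\nu/\nu!$, plus $O(h^{\nu+1})$. By (2.4), the derivative of $G$ integrates such polynomials to zero. One integration by parts then gives, for $|e|\le1$,
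$$\frac{d\Lambda}{de}=\frac{\theta}{(\nu-1)!}\int_0^\infty G(x+e)\,x^{\nu-1}dx+O(h)=-\theta+O(|e|+h).$$

Together with (C.1), this shows that $\nabla^2M(a)=-\Sigma+o_p(1)$ uniformly over $\|a\|\le2h^{1/4}$. Moreover,
$$\mathbb E\,\nabla M(0)=\mathbb E[\tilde W\Lambda(-\zeta/h)]=O(h^{s-\nu}+\tau/h),\qquad \mathrm{Var}\,\nabla M(0)=O\big((Nh^{2\nu+1})^{-1}\big).$$
With probability tending to one, the maximizer $\hat a$ satisfies
$$0\le M(\hat a)-M(0)\le\|\nabla M(0)\|\,\|\hat a\|-\|\hat a\|^2/C.$$
Hence $\|\hat a\|\le C\|\nabla M(0)\|$. Multiplying by $h$ gives the stated rate.

*Normality.* The last bound makes $\hat a$ interior with probability tending to one, so $\hat a=(\Sigma+o_p(1))^{-1}\nabla M(0)$. For $\tau=0$,
$$\sqrt{Nh^{2\nu+1}}\,\nabla M(0)=(Nh)^{-1/2}\sum_{i=1}^ND_i\tilde W_i\,G(V_i/h).$$
The mean is $O(\sqrt{Nh^{2s+1}})$, which tends to zero. The $D^2$-weighted density of $V$ is $|q|$, so the variance tends to $\Omega$. Each summand is $O((Nh)^{-1/2})$, and the Lindeberg–Feller theorem applies. ∎

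### Proof of Lemma A.4

No constant in this proof depends on $L$. We may take $B=\{1,\dots,J\}$. Otherwise, give the bundles $A\not\subseteq B$ independent utilities with a smooth density compactly supported in $(-\infty,0)$. They are never chosen, and the assumptions are preserved.

The construction mixes *regular* agents, whose choices respond to the index, with *loyal* agents, whose choices do not. Smooth changes in the shares of loyal agents can imitate any small smooth change in the choice probabilities.

*Step 1: Covariates.* Let $F_b(v)=v^\kappa$. Draw all of the following independently:

- $W_t^{(1)}$ and, in the panel, $\alpha_b$, with density $\psi=\Psi/\int\Psi$;
- $\tilde W_t$, uniform on the unit ball of $\mathbb R^k$;
- $\eta_t$, uniform on $[0,1]$, and $X_t$, uniform on $[-1,1]^n$.

Set $u_t=X_t+\epsilon_t$, $w(r)=(W_t'r)_{t\le T}$ and $C_0=1+C_r$. Then $\|w(r)\|_\infty\le C_0$ for all $r\in\mathcal R$. All bounds below are uniform in $X^T$, which we suppress.

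*Step 2: Regular agents.* Their $\epsilon_t$ are i.i.d. with a smooth compactly supported density $\varphi$. We take $\varphi$ to be a positive constant on the centered cube of half-width $2(C_0+3)^\kappa+1$. Let $\pi_A(v)$ be the probability that such an agent chooses $A$ when $V_t=v$. We claim that
$$\pi_A(v)=a_A(v)+c_Av_+^\mu\qquad\text{for }|v|\le C_0+3, \tag{C.2}$$
where $a_A$ is infinitely differentiable and $c_A$ is a constant.

Fix $\Gamma_B=\Gamma$, choose $A_0\ne A$, and let $y=(U_{A'}-U_A)_{A'\ne A,A_0}\in\mathbb R^n$. The coefficients in the identity $\sum_{A'}(-1)^{|B\setminus A'|}U_{A'}=\Gamma$ sum to zero. Hence $U_{A_0}-U_A=\bar\sigma'y\pm\Gamma$ for some $\bar\sigma\in\{-1,1\}^n$. The map $(u,\Gamma)\mapsto(y,\Gamma)$ is linear and invertible, so the density of $y$ is smooth in $(y,\Gamma,X_t)$.

Apply Lemma A.1 to the event $\{y<0,\ \bar\sigma'y\pm\Gamma<0\}$ with $z=(\Gamma,X_t)$, after cutting off smoothly outside the relevant range of $z$. At the points where $I_1$ evaluates the density, all utilities are within $|\Gamma|$ of $U_A$, so $\|u\|_\infty\le2|\Gamma|$. The density is constant at these points, and hence $I_1$ is constant. Finally, $(-\Gamma)_+^n=\Gamma^n-\Gamma_+^n$. Setting $\Gamma=\eta_tv^\kappa$ and averaging over $\eta_t$ proves (C.2).

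*Step 3: Choice histories.* For a history $d=(A_1,\dots,A_T)$, let
$$\Pi_d(w)=\mathbb E\prod_{t=1}^T\pi_{A_t}(w_t+\alpha_b),$$
where the expectation is over $\alpha_b$. Let $\mathcal H=\{0\}$ in the cross section and $\mathcal H=\bigcup_{t\ne t'}\{w_t=w_{t'}\}$ in the panel. We claim that, on $\|w\|_\infty<C_0+2$, the function $\Pi_d$ has $\nu-1$ continuous derivatives, and has bounded derivatives of every order off $\mathcal H$.

In the cross section this follows from (C.2). In the panel, expand the product. One term is smooth. Each of the others has the form
$$\int_{a>-\min_{t\in R}w_t}f(w,a)\prod_{t\in R}(w_t+a)^\mu\,da,$$
where $R\ne\emptyset$ and $f$ is smooth and compactly supported in $a$.

For $t\in R$, let $E_t(w)$ be the same integral taken over $a>-w_t$. The function $E_t$ is smooth, and it equals the term wherever $w_t$ attains the minimum. For distinct $t,t'\in R$, the substitution $a=-w_t+x(w_t-w_{t'})$, $x\in[0,1]$, shows that $E_t-E_{t'}$ is $(w_t-w_{t'})^{2\mu+1}$ times a smooth function. The pieces therefore agree to order $2\mu=\nu-1$ where they meet, which proves the claim. In particular, the derivatives of order $\nu-1$ are Lipschitz.

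*Step 4: Smoothing.* Let $K_0$ be a smooth kernel supported in the unit ball of $\mathbb R^T$, with integral one and vanishing moments of orders $1,\dots,\nu$. For $h\le1$, let $\Pi_d^h$ be the convolution of $\Pi_d$ with $h^{-T}K_0(\cdot/h)$. Then $\sum_d\Pi_d^h=1$. On $\|w\|_\infty\le C_0$, and for $|\iota|\le s+1$,
$$|\partial^\iota\Pi_d^h|\le Ch^{-(|\iota|-\nu)_+},\qquad|\Pi_d-\Pi_d^h|\le Ch^\nu, \tag{C.3}$$
$$\|\nabla(\Pi_d-\Pi_d^h)(w)\|\le Ch^\nu+Ch^{\nu-1}1[\mathrm{dist}(w,\mathcal H)\le h]. \tag{C.4}$$
The first bound follows by placing up to $\nu$ weak derivatives on $\Pi_d$ and the rest on the kernel. The others follow from Step 3, Taylor's theorem and the vanishing moments.

*Step 5: Loyal agents and mixtures.* For each $A$, let $\varphi_A$ be a smooth density supported within distance one of the additive utility profile $U_{A'}=C_1(|A'\cap A|-|A'\setminus A|)$. At this profile, $A$ beats every other bundle by at least $C_1$. For $C_1$ large, an agent with $\epsilon_t\sim\varphi_A$ chooses $A$ at all possible values of $X_t$ and $\Gamma_{Bt}$.

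Put $\lambda=2^{-JT}/4$. Let $m_d(X^T,W^T)$ be functions with $\sum_dm_d=0$ and $|m_d|\le2$. Define $\mathcal S(r,m)$ to be the structure with coefficient $r$ in which, given the variables of Step 1, $\epsilon^T$ has density
$$\lambda\prod_t\varphi(\epsilon_t)+\sum_d\big\{(1-\lambda)2^{-JT}+\lambda m_d\big\}\prod_t\varphi_{A_t}(\epsilon_t).$$
The weights are positive and sum to one. In this structure,
$$P(Y^T=d\,|\,X^T,W^T)=(1-\lambda)2^{-JT}+\lambda\{\Pi_d(w(r))+m_d\}. \tag{C.5}$$

Suppose that $m_d$ has continuous derivatives in $(W_t^{(1)})_{t\le T}$ up to order $s$, bounded by $C$. Given $(\tilde W^T,\eta^T,X^T,\alpha_b)$, the vector $(V^T,u^T)$ then has a $C^s$ density with uniformly bounded support and derivatives. Averaging over $(X^T,\alpha_b)$ gives C3 or P3 for large $L$.

The regular agents alone give the rank condition. Their contribution to C4 is a positive multiple of $\mathbb E[\psi(\tilde W'\tilde r)\tilde W\tilde W']$. Their contribution to P4 is a positive multiple of
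$$\mathbb E[\psi(\tilde W_1'\tilde r+\alpha_b)\,\psi(\tilde W_2'\tilde r+\alpha_b)\,\tilde W_{21}\tilde W_{21}'].$$
Both matrices are positive definite and continuous in $r$ on the compact set $\mathcal R$. Thus $\mathcal S(r,m)$ belongs to the class for large $L$.

Take $\mathcal S^*=\mathcal S(\gamma^*,0)$. It has the stated independence and stationarity properties, and its probabilities (C.5) are bounded away from zero. All the structures share the same law of the covariates. Hence $\chi^2$ is at most $C$ times the sum over $d$ of the mean squared differences in (C.5).

*Step 6: The four cases.* Write $w=w(\gamma^*)=(W_t^{(1)})_{t\le T}$.

(i) Take $m_d=\Pi_d(w)-\Pi_d(w(r))$. By Step 3 this is admissible when $s<\nu$, and (C.5) coincides with its value under $\mathcal S^*$.

(ii) Take $m_d=\Pi_d^h(w)-\Pi_d^h(w(r))$. By (C.3) this is admissible for $s=\nu$ and all small $h$, with bounds that do not depend on $h$. The probabilities (C.5) change by $O(h^\nu)$, which tends to zero with $h$.

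(iii) Use the same $m_d$ with $r=(1,\delta,0,\dots,0)$ and $\delta=h^{s-\nu+1}\le h$. The shift $w(r)-w$ depends only on $\tilde W^T$ and has length at most $C\delta$. By (C.3), the derivatives of $m_d$ up to order $s$ are bounded by $C\delta h^{\nu-s-1}=C$, so $m$ is admissible. The change in (C.5) is
$$\lambda\{(\Pi_d-\Pi_d^h)(w(r))-(\Pi_d-\Pi_d^h)(w)\}.$$
By (C.4), its absolute value is at most $C\delta\{h^\nu+h^{\nu-1}1[\mathrm{dist}(w,\mathcal H)\le Ch]\}$. The event in the indicator has probability $O(h)$. Therefore $\chi^2\le C\delta^2h^{2\nu-1}=Ch^{2s+1}$.

(iv) Take $r=-\gamma^*$ and $m_d=\Pi_d(w)-\Pi_d(-w)$, which leaves (C.5) unchanged. Since $\alpha_b$ is symmetric, $\Pi_d(-w)=\mathbb E\prod_t\pi_{A_t}(-w_t-\alpha_b)$. By (C.2), $\pi_A(v)$ is a smooth function plus $\tfrac12c_A\,\mathrm{sgn}(v)v^\mu$.

Expand both two-period products. The terms containing two sign factors are identical and cancel in $m_d$. A term containing only $\mathrm{sgn}(w_t+\alpha_b)$ has an infinitely differentiable expectation, as one sees by taking $w_t+\alpha_b$ as the variable of integration. Terms with no sign factor are smooth. Hence $m$ is admissible for every $s$. ∎
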